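# ON THE OPTIMALITY GAP IN GENERALIZED SIMPLE RECOURSE PROBLEMS – ARBITRARILY DEPENDENT MARGINAL SAMPLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generalized simple recourse problem can be estimated from one sample per marginal distribution. We assume that each sample consists of $N$ independent observations, and we allow any dependence between the samples. The terms of the objective are concave and Lipschitz in the decision, and their sum is strongly concave.

For bounded scalar random elements that enter in a Lipschitz way, we determine the worst expected optimality gap of the empirical solution up to absolute constants. For fixed Lipschitz and concavity constants it has order $1/N$, uniformly in the dimension of the decision. An example shows that this is a borderline case. With two-dimensional random elements the uniform order is $N^{-1/2}$, and with scalar ones and Hölder exponent $\alpha<1$ it is $N^{-\max(\alpha,1/2)}$. In both of these cases, discarding most of the data improves the worst-case gap by a power of $N$.

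**Key words:** stochastic programming, generalized simple recourse, empirical estimates, dependent samples, lower bounds.

## 1. Introduction

Let

- $X$ be a nonempty, convex, compact subset of the Euclidean space $E_n$,
- $P_1,\dots,P_l$, $l\ge2$, be probability measures on $Z=[0,1]^d$,
- $\varphi_1,\dots,\varphi_l$ be continuous real functions on $X\times Z$,
- $\xi_i^1,\dots,\xi_i^N$ be, for each fixed $i$, independent random elements with law $P_i$, all $l$ samples being defined on one probability space,
- $P_i^N$ be the empirical measure of the $i$-th sample.

We write $Pf$ for $\int f\,dP$ and consider a problem together with its empirical counterpart. Find

$$\max_{x\in X}\Phi(x),\qquad \Phi(x)=\sum_{i=1}^l P_i\varphi_i(x,\cdot),\tag{1}$$

$$\max_{x\in X}\Phi_N(x),\qquad \Phi_N(x)=\sum_{i=1}^l P_i^N\varphi_i(x,\cdot).\tag{2}$$

Kaňková [6] reduces the generalized simple recourse problem to (1) with $d=1$ and

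$$\varphi_i(x,z)=g_i(x,z)+\max\{h_i^+(y^+)+h_i^-(y^-):\ f_i(x)+y^+-y^-=z,\ y^\pm\ge0\}.$$

Theorem 4 of [6] gives the rate $N^{-1/2}$ for the optimal value. That theorem has an unusual feature: *nothing is assumed about the dependence between different samples*. We keep this sampling scheme.

The rate for the optimal value cannot be improved, by the central limit theorem. Our subject is the quality of the decision. We make the following assumptions.

**A1.** Each $\varphi_i(\cdot,z)$ is concave and $M_i$-Lipschitz on $X$, and $\sum M_i\le M$.

**A2.** For all $z_1,\dots,z_l$, the function $\sum_i\varphi_i(x,z_i)+\rho\|x\|^2$ is concave on $X$, where $\rho>0$.

**A3.** $|\varphi_i(x,z)-\varphi_i(x,z')|\le L_i\|z-z'\|^\alpha$, where $0<\alpha\le1$ and $\sum L_i\le\Lambda$.

Let $x^*$ and $x_N$ solve (1) and (2), and put

$$r(x)=\Phi(x^*)-\Phi(x),\qquad A=M^2/\rho,\qquad \gamma=\max(1/2,\alpha/d).$$

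Denote by $\mathcal R_N(n)$ the supremum of $\mathsf E\,r(x_N)$ over all problems in $E_n$ satisfying A1–A3 and all joint laws of the samples.

If the vectors $(\xi_1^k,\dots,\xi_l^k)$, $k=1,\dots,N$, are independent and identically distributed, then A1 and A2 alone give

$$\mathsf E\,r(x_N)\le 2A/N.\tag{3}$$

This is a theorem of Shalev-Shwartz, Shamir, Srebro and Sridharan [8]. Its proof replaces one observation by a fresh one. That step is not available here, because a change in one sample may change the whole of another.

The aim of this paper is to find what remains of (3). For $d=\alpha=1$ we prove that, up to absolute constants,

$$\mathcal R_N(n)\asymp\min\Big\{\frac{\Lambda}{\sqrt N},\ \frac{A}{\sqrt N},\ \frac{A+\Lambda}{N},\ \frac AN\Big(1+\frac n{\sqrt N}\Big)\Big\}.\tag{4}$$

For general $d,\alpha$ and fixed $M,\rho,\Lambda$, we prove that $\sup_n\mathcal R_N(n)$ has order $N^{-\gamma}$. Finally, with $l$ also fixed, $x_N$ has the minimax order uniformly in $n$ if and only if $d=\alpha=1$.

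REMARKS. 1. The case $d=\alpha=1$ is the one treated in [6], after the supports are rescaled to $[0,1]$. Assumptions A1 and A2 correspond to Corollary 1 of [6] and the remark that follows it. We do not need densities.

2. The bounds are for finite $N$, and the worst problem and the worst dependence vary with $N$.

3. In Sections 2–4 the letters $c,C$ denote positive absolute constants, which we do not try to optimize. The symbol $\|\cdot\|_p$ denotes the $L^p$ norm of a random variable or vector.

## 2. Some auxiliary assertions

If $\Psi+\rho\|\cdot\|^2$ is concave on $X$ and $x^0$ maximizes $\Psi$, then

$$\rho\|x-x^0\|^2\le\Psi(x^0)-\Psi(x),\qquad x\in X.\tag{5}$$

In particular, $\rho\|x-x^*\|^2\le r(x)\le M\|x-x^*\|$, so $r\le A$ on $X$. For $x\in X$ we write

$$v=x-x^*,\qquad u_i(x,z)=\varphi_i(x^*,z)-\varphi_i(x,z).$$

The first lemma collects known facts; compare [3], [7], [9].

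**Lemma 1.** *There are Borel maps $s_i:Z\to E_n$ with $\|s_i\|\le M_i$ such that the functions $D_i(x,z)=u_i(x,z)+\langle s_i(z),v\rangle$ satisfy*

$$0\le D_i(x,z)\le2M_i\|v\|,\qquad \sum_i\langle P_is_i,v\rangle\le0\qquad(x\in X).\tag{6}$$

*Moreover, with $\zeta_i=(P_i^N-P_i)s_i$,*

$$\|\zeta_i\|_2\le M_i/\sqrt N,\qquad \|x_N-x^*\|_2\le M/(\rho\sqrt N).\tag{7}$$

*Proof.* Extend $\varphi_i(\cdot,z)$ to $E_n$ by $\max_{y\in X}\{\varphi_i(y,z)-M_i\|x-y\|\}$. The extension is concave and $M_i$-Lipschitz. By optimality, the extended $\Phi$ has a supergradient $s$ at $x^*$ with $\langle s,v\rangle\le0$ on $X$.

A supergradient of an expectation of finite concave functions is the expectation of a measurable selection of their supergradients [1]. Hence $s=\sum P_is_i$, where $s_i(z)$ is a supergradient of $\varphi_i(\cdot,z)$ at $x^*$. This gives (6).

The first bound in (7) uses only independence within the $i$-th sample. For $x=x_N$, relations (5) and (6) give

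$$\rho\|v\|^2\le\Phi_N(x_N)-\Phi_N(x^*)\le\sum_i\langle P_i^Ns_i,v\rangle\le\|v\|\sum_i\|\zeta_i\|.$$

Minkowski's inequality gives the second bound. ∎

From now on we omit the argument $z$ under integrals.

**Lemma 2.** *Let $x\in X$ and $K\ge1$. If numbers $e_i$ satisfy*

$$P_iD_i(x)\le K\big[P_i^Nu_i(x)+\langle P_is_i,v\rangle\big]+e_i,\qquad i=1,\dots,l,$$

*then $r(x)\le K[\Phi_N(x_N)-\Phi_N(x)]+\sum e_i$.*

*Proof.* Summation over $i$ yields

$$r(x)\le K[\Phi_N(x^*)-\Phi_N(x)]+(K-1)\sum_i\langle P_is_i,v\rangle+\sum_ie_i.$$

Now use (6) and $\Phi_N(x^*)\le\Phi_N(x_N)$. ∎

Lemma 2 lets us work with one sample at a time, provided that our estimates hold for all relevant $x$ simultaneously.

**Lemma 3.** *Let $\mathcal F$ be a finite family of Borel functions $Z\to[0,1]$, and let $\Gamma=\max_{f\in\mathcal F}(P_if-2P_i^Nf)_+$. Then $\|\Gamma\|_3\le2(\ln|\mathcal F|+2)/N$.*

*Proof.* Since $e^{-f}\le1-f/2$, we have $\mathsf E\exp\{\frac N2(P_if-2P_i^Nf)\}\le1$. Thus $\Pr\{N\Gamma/2>\ln|\mathcal F|+t\}\le e^{-t}$ for $t\ge0$. Integration of this tail gives the bound. ∎

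**Lemma 4.** *For each $i$ and $R>0$ there is a random variable $V_i(R)\ge0$ with $\|V_i(R)\|_3\le CM_iRn/N$ such that*

$$P_iD_i(x)\le12P_i^ND_i(x)+V_i(R)\qquad\text{for all }x\in X,\ \|v\|\le R.$$

*Proof.* We may assume $M_i>0$. For $j\ge1$ put $t_j=2^{1-j}M_iR$. Choose a $2^{-j}R/3$-net $Y_j$ of $\{x\in X:\|v\|\le R\}$ with $|Y_j|\le(1+6\cdot2^j)^n$. Let $\Gamma_j$ be the variable of Lemma 3 for the indicators of the sets $\{D_i(y)>2t_j/3\}$, $y\in Y_j$.

The function $D_i(\cdot,z)$ is $2M_i$-Lipschitz, so passing to a nearest net point changes it by at most $t_j/3$. Hence

$$P_i\{D_i(x)>t_j\}\le2P_i^N\{D_i(x)>t_j/3\}+\Gamma_j.$$

Every number $D\in[0,2M_iR]$ satisfies

$$D\le\sum_jt_j\mathbf 1\{D>t_j\},\qquad \sum_jt_j\mathbf 1\{D>t_j/3\}\le6D.$$

The assertion follows with $V_i(R)=\sum_jt_j\Gamma_j$, because $\|\Gamma_j\|_3\le Cnj/N$. ∎

Now let $d=1$, fix $i$, and let $Q$ be the quantile function of $P_i$. After enlarging the probability space we may write $\xi_i^k=Q(\omega^k)$, with $\omega^1,\dots,\omega^N$ independent and uniform on $(0,1)$. For an interval $I\subset(0,1)$, let

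- $N_I$ be the number of the $\omega^k$ in $I$,
- $f_I$ be the mean of $f\circ Q$ over $I$,
- $\Delta_I$ be the diameter of $Q(I)$.

Since $Q$ is monotone, any family of at most $k$ disjoint intervals satisfies

$$\sum\Delta_I\le1,\qquad\sum\Delta_I^\alpha\le k^{1-\alpha}.\tag{8}$$

The next lemma is the main step in the upper bound. The difficulty is that $s_i$, and therefore $D_i$, need not be regular in $z$.

**Lemma 5.** *Let $d=1$. There are a random vector $\eta_i$ and a random variable $T_i\ge0$, with $\|\eta_i\|_2\le M_i/\sqrt N$ and $\mathsf ET_i\le CN^{-\alpha}$, such that*

$$P_iD_i(x)\le2\big[P_i^Nu_i(x)+\langle P_is_i+\eta_i,v\rangle\big]+4L_iT_i\qquad\text{for all }x\in X.$$

*Proof.* We omit the index $i$. Start with the unit interval. Split an interval $I$ into its halves $I',I''$ whenever

$$N|I|\ge2\qquad\text{and}\qquad\min(N_{I'},N_{I''})\ge N|I|/4,\tag{9}$$

and treat the halves in the same way. The process ends with a random partition $\mathcal I$, each member of which satisfies $N|I|\ge1$ and $|I|\le2N_I/N$. Put

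$$\eta=\sum_{I\in\mathcal I}\frac{N_I}Ns_I-Ps,\qquad T=\sum_{I\in\mathcal I}\frac{N_I}N\Delta_I^\alpha.$$

Since $D\ge0$,

$$PD=\sum_{I\in\mathcal I}|I|D_I\le2\sum_{I\in\mathcal I}\frac{N_I}Nu_I+2\langle Ps+\eta,v\rangle.$$

If $\omega^k\in I$, then A3 gives $u_I\le u(x,\xi^k)+2L\Delta_I^\alpha$. This proves the stated inequality.

We next estimate $T$. Let $I$ be a dyadic interval with $\lambda=N|I|\ge1$. By Chernoff's bound, (9) fails with probability at most $2e^{-\lambda/16}$; for $\lambda<2$ this is trivial. Also $\|N_I\|_2\le2\lambda$. The Cauchy–Schwarz inequality gives

$$\mathsf E\big[N_I\mathbf 1\{I\in\mathcal I\}\big]\le3\lambda e^{-\lambda/32}.$$

There are at most $N$ dyadic intervals of this length. By (8),

$$\mathsf ET\le3N^{-\alpha}\sum_{\lambda}\lambda e^{-\lambda/32}\le CN^{-\alpha},$$

where $\lambda$ runs through the numbers $N2^{-j}\ge1$.

It remains to estimate $\eta$. Telescoping over the splits gives

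$$\eta=\frac1N\sum_I\varepsilon_I\,\frac{s_{I'}-s_{I''}}2,\qquad\varepsilon_I=(N_{I'}-N_{I''})\,\mathbf 1\{I\text{ is reached and split}\},$$

where the sum is over all dyadic intervals with $N|I|\ge2$.

Reveal the pairs $(N_{I'},N_{I''})$ one at a time, in order of decreasing $|I|$. Whether $I$ is reached is determined by the past. Given the past, $N_{I'}$ is binomial with parameters $N_I$ and $1/2$. The rule (9) is symmetric in the two halves, so the $\varepsilon_I$ are martingale differences. Moreover, $\mathsf E\varepsilon_I^2\le\mathsf EN_I=N|I|$. By Bessel's inequality for the Haar system,

$$\mathsf E\|\eta\|^2\le\frac1N\sum_I|I|\,\Big\|\frac{s_{I'}-s_{I''}}2\Big\|^2\le\frac{P\|s\|^2}N\le\frac{M_i^2}N.\qquad∎$$

## 3. Worst-case studies

In the examples of this section $\varphi_i=0$ for $i\ge3$. For $d=1$ they are generalized simple recourse problems with $g_i=\varphi_i$ and $h_i^\pm=0$.

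We use the following fact twice. Let $W$ be a sum of independent symmetric variables bounded by 1, with variance $\sigma^2\ge1/8$. Then $\mathsf EW^4\le3\sigma^4+\sigma^2\le11\sigma^4$, and the Paley–Zygmund inequality gives

$$\Pr\{W^2\ge\sigma^2/2\}\ge1/44.\tag{10}$$

The first example is routine and does not use dependence.

**Lemma 6.** *For every $N$ there is a problem satisfying A1–A3, with $n=1$ and uniform marginals, for which $\mathsf E\,r(x_N)\ge c\min(A/N,\Lambda/\sqrt N)$.*

*Proof.* Put

$$\mu^2=\min(M^2/4,\Lambda\rho\sqrt N),\qquad a=\mu/(8\rho\sqrt N),\qquad X=[-a,a].$$

Let $\theta(z)=\sin2\pi z^{(1)}$, where $z^{(1)}$ is the first coordinate of $z$. Take $\varphi_1=\mu\theta(z)x-\rho x^2$ and $\varphi_2=0$. The assumptions hold because $\mu+2\rho a\le M$ and $2\pi\mu a\le\Lambda$.

Here $r(x)=\rho x^2$, and $x_N$ is the projection of $\mu W/(2\rho N)$ on $X$, where $W=\sum_k\theta(\xi_1^k)$. By (10), $|x_N|=a$ with probability at least $1/44$. Hence $\mathsf E\,r(x_N)\ge\rho a^2/44$. ∎

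**Lemma 7.** *There is an absolute integer $q\ge3$ with the following property. For every $m\ge1$ one can assign to each $U\subset\{1,\dots,m\}$ a set $J(U)\subset\{1,\dots,qm\}$ so that*

$$|J(U)|=m,\qquad|J(U)\cap J(U')|\le m/100\quad\text{for }U\ne U'.$$

*Proof.* This is the Gilbert–Varshamov argument. Take $q$ with $q^{1/100}\ge4$. A word in $\{1,\dots,q\}^m$ agrees in more than $m/100$ places with at most $2^mq^{99m/100}$ words. A greedy choice therefore gives $2^m$ words, any two of which agree in at most $m/100$ places. The graphs of these words are the required sets. ∎

In the main example the second sample is a partly reflected copy of the first. The reflections cancel the sampling noise outside a set of coordinates, and this set encodes which regions the samples have missed.

**Lemma 8.** *Let $m\ge1$ and $(q+1)m\le\min(n,N)$. There are a problem in $E_n$ satisfying A1–A3 and a joint law of the samples such that*

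$$\mathsf E\,r(x_N)\ge c\,\frac mN\min\Big(\frac A{\sqrt N},\ \frac\Lambda{m^\gamma}\Big).$$

*The marginals have positive, piecewise constant densities. They are uniform if $m=\lfloor N/(q+1)\rfloor$.*

*Proof.* **a) The marginals.** Put $d'=\min(d,2)$. Divide $Z$ into $K=(q+1)m$ boxes of equal volume with sides at least $K^{-1/d'}/3$, cutting only the first $d'$ coordinates. For $d'=1$ take equal intervals. For $d'=2$ distribute the boxes as evenly as possible among $\lfloor\sqrt K\rfloor$ strips, and make the width of each strip proportional to its number of boxes.

Call the boxes $B_1,\dots,B_{qm}$ and $H_1,\dots,H_m$. Let $N'=(q+1)\lfloor N/(q+1)\rfloor$, so that $N/2\le N'\le N$ and $K\le N'$.

The measure $P_1=P_2$ has constant density on each box. It gives mass $1/N'$ to each $H_t$ and divides the remaining mass equally among the $B_j$. It is uniform when $K=N'$.

On a box with coordinates $w$ rescaled to the unit cube, consider the function $\sin2\pi w_1$ if $d'=1$, or $\sin2\pi w_1\sin\pi w_2$ if $d'=2$. Extend it by zero outside the box. Let $\theta_j$ be this function for $B_j$, and let $\chi_t$ be the square of this function for $H_t$. The means of $\theta_j^2$ over $B_j$ and of $\chi_t$ over $H_t$ are at least $1/4$. The reflection $w_1\mapsto1-w_1$ of $B_j$ changes the sign of $\theta_j$.

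**b) The objective.** For a small absolute constant $c_0\le1/(16\sqrt q)$, put

$$\mu=\frac M2,\qquad\tau=c_0\min\Big(\frac M{\rho\sqrt N},\frac\Lambda{Mm^\gamma}\Big),\qquad a=\frac\tau{\sqrt m}.$$

Let $X=[-a,a]^{qm}$, with any further coordinates equal to zero. Define

$$p_t(x)=\frac1{\sqrt m}\max_{U\ni t}\Big(\sum_{j\in J(U)}|x_j|-\frac{am}{100}\Big)_+,$$

$$\varphi_1(x,z)=\varphi_2(x,z)=\frac12\Big[\mu\sum_j\theta_j(z)x_j-\mu\sum_t\chi_t(z)p_t(x)-\rho\|x\|^2\Big].$$

Each $p_t$ is convex and 1-Lipschitz. At any $z$, at most one of the functions $\theta_j,\chi_t$ is nonzero. Since $\mu+2\rho\tau\sqrt q\le M$, assumptions A1 and A2 hold.

On $X$ we have $|x_j|\le\tau$ and $0\le p_t\le\tau$. So the part of $\varphi_i$ that depends on $z$ is bounded by $\mu\tau$ and has Lipschitz constant at most $C\mu\tau m^{1/d'}$ in $z$. Its Hölder constant is therefore at most $C\mu\tau m^{\alpha/d'}\le C\mu\tau m^\gamma$. Thus A3 holds when $c_0$ is small enough.

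Since $P_1\theta_j=0$ and $p_t(0)=0$, we have $x^*=0$ and

$$r(x)\ge\frac\mu{4N}\sum_tp_t(x).\tag{11}$$

**c) The samples.** Draw the first sample, and let $U$ be the set of those $t$ for which $H_t$ contains no observation. If $\xi_1^k\in B_j$ with $j\notin J(U)$, let $\xi_2^k$ be its reflection in $B_j$. Otherwise let $\xi_2^k=\xi_1^k$.

On each product of $N$ boxes the set $U$ is constant. There the transformation is a product of reflections and identities, and it preserves the product measure. Hence the second sample also consists of independent observations with law $P_2$.

**d) The empirical solution.** Put $W_j=\sum_k\theta_j(\xi_1^k)$. The linear terms with $j\notin J(U)$ cancel, so

$$\Phi_N(x)=\frac\mu N\sum_{j\in J(U)}W_jx_j-\rho\|x\|^2-\mu\sum_{t\notin U}(P_1^N\chi_t)\,p_t(x).$$

Let $y$ maximize the sum of the first two terms over $X$. Then $y_j=0$ outside $J(U)$. For $j\in J(U)$, the coordinate $y_j$ is the projection of $\mu W_j/(2\rho N)$ on $[-a,a]$.

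If $t\notin U$, every set $U'\ni t$ differs from $U$. Lemma 7 then gives $\sum_{j\in J(U')}|y_j|\le am/100$, so $p_t(y)=0$. The last term of $\Phi_N$ is nonpositive and vanishes at $y$. Consequently $x_N=y$.

If $t\in U$, the set $U$ itself is allowed in the definition of $p_t$. By (11),

$$r(x_N)\ge\frac{\mu|U|}{4N\sqrt m}\Big(\sum_{j\in J(U)}|y_j|-\frac{am}{100}\Big)_+.\tag{12}$$

**e) The expectation.** Let $\mathcal G$ be generated by the events $\{\xi_1^k\in H_t\}$. Let $G\in\mathcal G$ be the event that at least $N/2$ observations of the first sample lie in $\bigcup B_j$. Given $\mathcal G$, the set $U$ is known, and these observations are independent and uniform on $\bigcup B_j$.

On $G$, each $W_j$ has conditional variance at least $N/(8qm)\ge1/8$. By (10), with conditional probability at least $1/44$,

$$|W_j|\ge\frac14\sqrt{\frac N{qm}}\ge\frac{2\rho Na}\mu.$$

For $j\in J(U)$ this implies $|y_j|=a$. So on $G$ the last factor in (12) has conditional expectation at least $am(1/44-1/100)\ge am/100$.

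Finally, $\Pr\{t\in U\}=(1-1/N')^N\ge1/16$. Given $t\in U$, each observation lies outside $\bigcup B_j$ with probability $(m-1)/(N'-1)\le1/4$. Markov's inequality gives $\Pr\{G\mid t\in U\}\ge1/2$. Hence $\mathsf E[|U|\mathbf 1_G]\ge m/32$, and

$$\mathsf E\,r(x_N)\ge\frac\mu{4N}\cdot\frac m{32}\cdot\frac\tau{100}.$$

This is the asserted bound. ∎

## 4. Worst-case results

**Theorem 1.** *Let A1–A3 hold. Whatever the dependence between the samples, $\mathsf E\,r(x_N)$ is at most*

1. $A/\sqrt N$;
2. $C\dfrac AN\Big(1+\dfrac n{\sqrt N}\Big)$;
3. $2A/N+C\Lambda N^{-\alpha}$, *if $d=1$;*
4. $\Lambda/\sqrt N$, *if $d=\alpha=1$.*

*Proof.* Put $v=x_N-x^*$. Bound 1 follows from $r(x_N)\le M\|v\|$ and (7).

For bound 2, let $R_k=2^kM/(\rho\sqrt N)$, and let $\kappa$ be the least $k\ge0$ with $\|v\|\le R_k$. By (7), $\Pr\{\kappa=k\}\le4^{1-k}$. Lemmas 2 and 4 give

$$r(x_N)\le12\|v\|\sum_i\|\zeta_i\|+\sum_iV_i(R_\kappa).$$

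The first term has expectation at most $12A/N$. By Hölder's inequality, the second has expectation at most

$$\sum_{k\ge0}\frac{CMR_kn}N\,4^{2(1-k)/3}\le\frac{CAn}{N^{3/2}}.$$

For bound 3, Lemmas 2 and 5 give

$$r(x_N)\le2\|v\|\sum_i\|\eta_i\|+4\sum_iL_iT_i.$$

Take expectations and use (7) with the Cauchy–Schwarz inequality.

Bound 4 is the classical estimate in the spirit of [6]. Let $F_i,F_i^N$ be the distribution functions of $P_i,P_i^N$. Integration by parts gives

$$r(x_N)\le2\sup_X|\Phi-\Phi_N|\le2\sum_iL_i\int_0^1|F_i-F_i^N|\,dz,$$

and $\mathsf E|F_i(z)-F_i^N(z)|\le1/(2\sqrt N)$. ∎

REMARK. Each probabilistic estimate in Section 2 was obtained sample by sample. Theorem 1 therefore also holds for unequal sample sizes $N_i$, with $N=\min N_i$.

For $d=\alpha=1$, the minimum of the four bounds cannot be improved for any values of the parameters.

**Theorem 2.** *Let $d=\alpha=1$, and let $S$ denote the right-hand side of* (4). *For all $l\ge2$, $n,N\ge1$ and $M,\rho,\Lambda>0$,*

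$$cS\le\mathcal R_N(n)\le CS.$$

*The lower bound holds already for marginals with densities bounded away from zero.*

*Proof.* The upper bound is Theorem 1. For the lower bound put $\nu=\min(n,N)$ and

$$S_1=\min\Big(\frac AN,\frac\Lambda{\sqrt N}\Big),\qquad S_2=\min\Big(\frac{A\nu}{N^{3/2}},\frac\Lambda N\Big).$$

Then $S\le\min(\Lambda/\sqrt N,\ A/N+S_2)\le S_1+S_2$. Lemma 6 gives $\mathcal R_N(n)\ge cS_1$. If $\nu\le q$, then $S_2\le qS_1$ and the proof is complete. Otherwise Lemma 8 with $m=\lfloor\nu/(q+1)\rfloor$ gives $\mathcal R_N(n)\ge cS_2$. ∎

REMARK. For $\Lambda\ge A$, Theorem 2 says that arbitrary dependence multiplies the bound (3) by a factor of exact order $1+\min(\Lambda/A,\ n/\sqrt N,\ \sqrt N)$.

**Theorem 3.** *For all $d\ge1$, $0<\alpha\le1$, $l\ge2$ and $N\ge1$,*

$$c\min(A,\Lambda)\,N^{-\gamma}\le\sup_n\mathcal R_N(n)\le C(A+\Lambda)\,N^{-\gamma}.$$

*The lower bound is attained with two nonzero terms, uniform marginals and $n\le N$.*

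*Proof.* If $\gamma=1/2$, use bound 1 of Theorem 1. Otherwise $d=1$ and $\gamma=\alpha$, and bound 3 applies. For the lower bound, use Lemma 6 if $N\le q$, and Lemma 8 with $m=\lfloor N/(q+1)\rfloor$ if $N>q$. ∎

In particular, two uniform samples on the unit square can produce a gap of order $N^{-1/2}$, although the objective is strongly concave and Lipschitz in all variables with fixed constants. If the same two samples were independent of each other, (3) would give a gap of at most $2A/N$.

## 5. Applications to thinned samples

We now ask whether the loss in Theorem 3 is forced by the data or is caused by the estimate $x_N$. In this section the constants may depend on $l,d,\alpha,M,\rho,\Lambda$, but not on $n$ or $N$.

Let $b\le N$. From each sample draw $b$ observations uniformly at random with replacement, all draws being independent. Let $\tilde x_b$ solve the empirical problem built from the drawn observations. Put

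$$\beta=\frac23\quad\text{if }d\ge2,\qquad\beta=\max\Big(\frac23,\frac{1+\alpha}{3-\alpha}\Big)\quad\text{if }d=1.$$

**Theorem 4.** *Let A1–A3 hold, let $N\ge2$ and $b=\lceil N^\beta\rceil$. Whatever the dependence between the samples,*

$$\mathsf E\,r(\tilde x_b)\le CN^{-\beta}\ln N.$$

*Proof.* Since $r\le A$, we may assume that $N$ is large. Given the data, the draws form $b$ independent vectors with law $P_1^N\times\dots\times P_l^N$. Hence (3), applied conditionally, gives

$$\mathsf E[\Phi_N(x_N)-\Phi_N(\tilde x_b)]\le2A/b.$$

Round the drawn observations to a fixed $N^{-2/\alpha}$-net of $Z$ with at most $CN^{2d/\alpha}$ points, and let $y$ solve the rounded problem. The objective changes by at most $\Lambda N^{-2}$, so $\|y-\tilde x_b\|\le C/N$ by (5). It therefore suffices to estimate $\mathsf E\,r(y)$.

The point $y$ belongs to a deterministic set $Y\subset X$ with $\ln|Y|\le Cb\ln N$. Write $v=y-x^*$. By (5) and (7),

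$$\mathsf E[\Phi_N(x_N)-\Phi_N(y)]\le C/b,\qquad\|v\|_2\le C/\sqrt b.\tag{13}$$

Apply Lemma 3 to the functions $D_i(x,\cdot)/(2M\|x-x^*\|)$, $x\in Y\setminus\{x^*\}$. We obtain

$$P_iD_i(y)\le2P_i^ND_i(y)+2M\|v\|\Gamma_i,\qquad\|\Gamma_i\|_2\le Cb\ln N/N.$$

Lemma 2, together with (7) and (13), now gives

$$\mathsf E\,r(y)\le C\Big(\frac1b+\frac{\sqrt b\,\ln N}N\Big).$$

This proves the theorem when $\beta=2/3$.

It remains to treat $d=1$ and $\beta=(1+\alpha)/(3-\alpha)$. We use the quantile representation of Section 2 and regard all functions of $z$ as functions on $(0,1)$. Divide $(0,1)$ into $m=\lfloor N/(16\ln N)\rfloor$ equal intervals, and let a bar denote averaging over each of them.

By Chernoff's bound, except on an event of probability at most $l/N$, every interval contains at least $N/(2m)$ points of every sample. The exceptional event contributes at most $lA/N$ to $\mathsf E\,r(y)$. Outside it,

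$$\begin{aligned}P_iD_i(y)\le2P_i^N\bar D_i(y)={}&2\big[P_i^Nu_i(y)+\langle P_is_i,v\rangle\big]\\&+2\langle(P_i^N-P_i)\bar s_i,v\rangle+2P_i^N(\bar u_i-u_i)(y).\end{aligned}$$

The term with $\bar s_i$ has expected absolute value at most $C/\sqrt{Nb}\le C/b$.

To estimate the last term, put $k=\sqrt{bN}$. On an interval $I$ we have $|\bar u_i-u_i|\le2L_i\Delta_I^\alpha$ for every $x$. At most $k$ intervals have $\Delta_I>1/k$. By (8), they contribute at most $Ck^{1-\alpha}/m$ in expectation.

On the union of the other intervals, $(\bar u_i-u_i)(x)$ has mean zero and is bounded by $Ck^{-\alpha}$ for each $x\in Y$. Hoeffding's inequality and a union bound over $Y$ bound their expected contribution by $Ck^{-\alpha}\sqrt{b\ln N/N}$.

Both contributions are at most $Ck^{1-\alpha}\ln N/N$. By Lemma 2 and (13),

$$\mathsf E\,r(y)\le C\Big(\frac1b+\frac{(bN)^{(1-\alpha)/2}\ln N}N\Big)\le CN^{-\beta}\ln N.\qquad∎$$

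A *decision rule* is a measurable, possibly randomized map from the samples to $X$. It may use $X$ and the functions $\varphi_i$, but not the marginals or the joint law of the samples. Its *risk* is the supremum of its expected gap over all $n$, all problems satisfying A1–A3 and all joint laws.

COROLLARY 1. *Fix $l\ge2$, $d$, $\alpha$, $M$, $\rho$ and $\Lambda$. As $N\to\infty$, the risk of $x_N$ stays within a constant factor of the infimum of the risks of all decision rules if and only if $d=\alpha=1$.*

*Proof.* For $\alpha<1$ we have $(1+\alpha)-\alpha(3-\alpha)=(1-\alpha)^2>0$. Thus $\beta>\gamma$ unless $d=\alpha=1$. Theorems 3 and 4 then show that the risk of $\tilde x_b$ is smaller than that of $x_N$ by a power of $N$.

Let $d=\alpha=1$. The risk of $x_N$ is at most $C/N$ by Theorem 1. For a lower bound, take $X=[0,a]$, $\varphi_1=-\rho(x-az)^2$ and $\varphi_i=0$ for $i>1$, where $a>0$ satisfies $2\rho a\le M$ and $2\rho a^2\le\Lambda$. Let $P_1$ be Bernoulli with parameter $p$, and let the other samples be constant.

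Then $r(x)=\rho(x-ap)^2$. The minimax squared error for estimating $p$ from $N$ observations equals $1/(4(1+\sqrt N)^2)$, by [5]. Hence every rule has risk at least $c/N$. ∎

## 6. Conclusion

Scalar random elements and Lipschitz dependence on them are the basic hypotheses of [6]. Within the scale A3, they are exactly the conditions under which the empirical solution of a problem satisfying A1 and A2 keeps the rate $1/N$ in all dimensions and for all dependence between the samples.

Several ingredients come from earlier work. The distance estimate (7) follows the arguments of Shapiro [9] and Milz [7]. The use of the nonnegative remainders $D_i$ together with a covering argument is due to Carmon, Livni and Yehudayoff [3]; Lemmas 2–4 are a localized form of their method. Penalties that are indexed by a code and vanish on the sample go back to Feldman [4], and Burla and Livni [2] give recent lower bounds of this kind. Those examples concern a single independent sample, so their exact empirical solutions obey (3) whenever A1 and A2 hold. The new elements here are the symmetric stopping rule of Lemma 5, the reflected sample of Lemma 8, and the sharp bounds that follow from them.

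The example of Lemma 8 uses random first-stage terms $g_i$ and a deliberately unfavourable dependence. We make no claim that the loss occurs for classical linear simple recourse. The exponent in Theorem 4 is not claimed to be optimal, and the minimax order for $(d,\alpha)\ne(1,1)$ remains open.
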